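\documentclass[12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{Self-Normalized Thresholds without Mixing for Large Covariance Estimation in Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a plug-in threshold for large covariance matrices that requires no knowledge of the serial correlation. Let $s_h$ be the sample covariance of two independent series after the first is shifted by $h$ periods. If the first series is centered, stationary and Gaussian, then
$$
P\Big(s_0^2>\frac{z^2}{M}\sum_{h=0}^{M-1}s_h^2\Big)\le z\,e^{(1-z^2)/2},\qquad z\ge1,
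$$
for every sample size $n$, every $M$ and every spectral measure. The exponent is that of i.i.d.\ data, and no mixing or ergodicity is needed. For linear processes with sub-Gaussian innovations of bounded density, the same exponent holds asymptotically, uniformly over all square-summable filters. This extension covers $\sqrt{\log n}\le z\le n^{\kappa}$, $\kappa<1/6$, and requires a floor on the normalizer and a bounded sample variance. We apply both bounds to the principal component residuals of a model with pervasive factors and weak cross-sectional dependence. Under growth conditions, the threshold removes all independent pairs with probability tending to one, and the rate of convergence adapts to the unknown persistence. For i.i.d.\ sub-Gaussian factors and dimension $n\le p\le n^{C}$, these conditions admit stationary long memory of every order.
\end{abstract}

\section{Introduction}

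Thresholding estimators of large covariance matrices are often applied to time series, where the right threshold depends on serial correlation that the user does not know. Consider the factor model
$$
y_{ji}=\lambda_j'f_i+u_{ji},\qquad i\le n,\ j\le p,
$$
with $K$ latent factors $f_i$ and loadings $\lambda_j$. The index $i$ is time. We wish to estimate the idiosyncratic covariance matrix $\Sigma_u=(\sigma_{jl})$, $\sigma_{jl}=Eu_{ji}u_{li}$.

The estimator $\widehat\Sigma_u=(\widehat\sigma_{jl})$ of \cite{POET} starts from the principal component residuals $\widehat u_j=(\widehat u_{j1},\dots,\widehat u_{jn})'$ and their sample covariances $\widehat s_{jl}$. It sets
$$
\widehat\sigma_{jj}=\widehat s_{jj},\qquad \widehat\sigma_{jl}=\mathrm{sgn}(\widehat s_{jl})(|\widehat s_{jl}|-\mu_{jl})_+\quad(j\ne l).
$$
Building on \cite{CL} and \cite{BCCH}, \cite{Liao} proposed the plug-in value
\begin{equation}\label{liao}
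\frac{c_0}{\sqrt n}\,\Phi^{-1}\Big(1-\frac{\alpha}{2p^2}\Big)\Big(\frac1n\sum_{i=1}^n\widehat u_{ji}^2\widehat u_{li}^2\Big)^{1/2}
\end{equation}
for $\mu_{jl}$, with $c_0$ slightly above one. His argument uses moderate deviations for self-normalized sums of independent variables, and he excludes serial correlation for that reason. The restriction matters. For two independent AR(1) series with coefficient $\phi$, the normalizer in (\ref{liao}) is too small by the factor $\{(1+\phi^2)/(1-\phi^2)\}^{1/2}$, which passes the suggested $c_0=1.1$ at $\phi=0.31$. With strong long memory or roots near unity, the sample covariance is not even approximately normal. This is the nonsense correlation problem of \cite{Yule}, and thresholding requires a solution at significance levels of order $p^{-2}$.

We show that a different normalizer has a Gaussian tail whatever the autocorrelations are. Take an integer $1\le M\le n$ and put $N=n-M+1$. For $x,w\in\mathbb R^n$, define
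$$
s_h(x,w)=\frac1N\sum_{i=1}^Nx_{i+h}w_i,\qquad B(x,w)=\Big(\frac1M\sum_{h=0}^{M-1}s_h(x,w)^2\Big)^{1/2}.
$$
From now on $\widehat s_{jl}=s_0(\widehat u_j,\widehat u_l)$ and $\widehat B_{jl}=B(\widehat u_j,\widehat u_l)$. The proposed threshold is
\begin{equation}\label{mu}
\mu_{jl}=c_0z_\alpha\max\Big\{\widehat B_{jl},\ \widehat B_{lj},\ (\widehat s_{jj}\widehat s_{ll}/N)^{1/2}\Big\},
\end{equation}
where $z_\alpha>1$ solves $ze^{(1-z^2)/2}=2\alpha/p^2$. Like the normal quantile in (\ref{liao}), $z_\alpha\sim2\sqrt{\log p}$. For $p=500$ and $\alpha=0.05$, $z_\alpha$ is $5.83$ and the normal quantile is $5.20$. The number $M$ does not have to exceed the memory of the data. In asymptotic statements we take $M=\lceil\tau n\rceil$ for an arbitrary fixed $\tau\in(0,1/4]$.

Theorem \ref{t1} is a finite-sample tail bound for $s_0/B$ that holds for every stationary Gaussian process, and after centering also for unit roots. Theorem \ref{t2} extends it to non-Gaussian linear processes with arbitrary filters. Theorem \ref{t3} gives the resulting guarantees for (\ref{mu}) in the factor model, under Assumptions \ref{a1} and \ref{a2}. The generality costs little: for independent pairs of i.i.d.\ Gaussian series, (\ref{mu}) is asymptotically (\ref{liao}) multiplied by $(1-\tau)^{-1/2}$ (Proposition \ref{p3}).

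Self-normalized moderate deviations for weakly dependent data were obtained by \cite{CSWX} and \cite{GSS}, and \cite{ZG} threshold each entry using an estimated long-run variance. These approaches need the long-run variance to be finite. \cite{SN} derive rates under long memory for observed data. Their threshold contains an unspecified constant and unknown measures of dependence, and is chosen by cross-validation in practice. \cite{PP} give conditions on a regression design under which autocorrelation robust tests have a critical value that controls size over all Gaussian spectra. That value depends on the design and is found numerically.

The closest idea is the shift test of \cite{Harris}, from which we take the observation that $s_h(x,w)$ is stationary in $h$ given $w$. He ranks the unshifted statistic among the shifted ones. This is valid under stationarity alone, but cannot reject at levels below $1/n$. To our knowledge, no earlier result gives a Gaussian tail for a self-normalized covariance uniformly over all autocorrelations.

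As in \cite{Liao}, we treat separately the sampling error of the true $u_{ji}$ and the error from estimating them. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $L=\log p$. The letters $c,C$ denote positive constants that may change between lines. Proofs not given in the text are in the appendices.

\section{Self-Normalization by Time Shifts}

\subsection{Gaussian processes}

Let $\Gamma\neq0$ be a positive semidefinite $M\times M$ Toeplitz matrix, and let $e_0$ be the first coordinate vector. For $t>0$, put
\begin{equation}\label{TD}
T=I+t\Gamma,\qquad D=D(t)=\log\det T,\qquad \ell=t\,e_0'\Gamma T^{-1}e_0=1-e_0'T^{-1}e_0 .
\end{equation}
The function $D(t)$ increases continuously from $0$ to $\infty$.

\begin{lem}\label{l1}
We have $\ell\le D/M$.
\end{lem}

\begin{proof}
Let $T_k$ be the leading $k\times k$ block of $T$, and let $\pi_k=\det T_k/\det T_{k-1}$, with $\det T_0=1$. In a stationary sequence with covariance $T$, $\pi_k$ is the error variance of the best linear predictor based on the previous $k-1$ values. Hence $\pi_1\ge\dots\ge\pi_M$. Cramer's rule gives $e_0'T^{-1}e_0=1/\pi_M$. Therefore $\ell=1-1/\pi_M\le\log\pi_M\le M^{-1}\sum_k\log\pi_k=D/M$.
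\end{proof}

This lemma is a form of the known comparison between filtering error and mutual information \citep{GSV}. Related bounds on leverage scores appear in \cite{Avron}. Its use here is that $D$ also determines the Laplace transform of the normalizer.

\begin{thm}\label{t1}
Let $z\ge1$.

(i) Every centered stationary Gaussian sequence $X=(X_0,\dots,X_{M-1})'$ satisfies
$$
P\big(X_0^2>z^2\|X\|^2/M\big)\le ze^{(1-z^2)/2}.
$$

(ii) If $x$ is a centered stationary Gaussian sequence and $w$ is any random vector independent of $x$, then
$$
P\big(|s_0(x,w)|>zB(x,w)\big)\le ze^{(1-z^2)/2}.
$$
If $\sum_{i\le N}w_i=0$, it is enough that the increments of $x$ be centered, stationary and Gaussian.
\end{thm}

\begin{proof}
(i) We may assume that $z>1$ and that $\Gamma=EXX'$ is not zero. Choose $t$ so that $D=z^2-1$. Lemma \ref{l1} gives $1-M\ell/z^2\ge z^{-2}$. By Markov's inequality, the probability is at most
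\begin{align*}
E\exp\Big\{\frac t2\Big(\frac{M}{z^2}X_0^2-\|X\|^2\Big)\Big\}
&=\det\Big(T-\frac{tM}{z^2}\Gamma^{1/2}e_0e_0'\Gamma^{1/2}\Big)^{-1/2}\\
&=e^{-D/2}\Big(1-\frac{M\ell}{z^2}\Big)^{-1/2}\le ze^{(1-z^2)/2}.
\end{align*}
The Gaussian integral is finite because $M\ell<z^2$.

(ii) Given $w$, the sequence $X_h=s_h(x,w)$ is a fixed linear filter of $x$, so (i) applies. If $\sum_{i\le N}w_i=0$, summation by parts makes it a fixed linear filter of the increments.
\end{proof}

For i.i.d.\ $X_h$ the probability in (i) tends to $2\{1-\Phi(z)\}$ as $M\to\infty$, so the exponent cannot be improved. The last sentence of the theorem covers unknown means, Gaussian random walks and fractional Brownian motions.

Suppose that the series $u_j$ are observed and that each is centered, stationary and Gaussian, with a spectrum of its own. By the union bound, (\ref{mu}) with $c_0=1$ removes all independent pairs with probability at least $1-\alpha$. This holds for every $n$, $p$ and $M$.

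\subsection{Linear processes}

Fix $C_0$. We call $x$ a \emph{linear process} if
$$
x_i=\sum_{k}\sum_{m\in\mathbb Z}\psi_{k,i-m}\,\varepsilon_{km},\qquad \sum_{k,m}\psi_{km}^2\le C_0 ,
$$
where $k$ runs over a countable set. The innovations $\varepsilon_{km}$ are independent, have mean zero and variance one, satisfy $E\exp(\varepsilon_{km}^2/C_0)\le2$, and have densities bounded by $C_0$. The filter $\psi$ may depend on $n$, and no rate of decay is imposed on it.

\begin{thm}\label{t2}
Let $x$ be a linear process, and let $w$ be independent of $x$.

(i) There is $c=c(C_0)>0$ such that $P(|s_0(x,w)|>zB(x,w))\le3e^{-cz^2}$ for all $n$, $M$ and $z>0$.

(ii) Suppose that $w$ is also a linear process and that $M=\lceil\tau n\rceil$. Fix $\eta,\epsilon\in(0,1)$ and $\kappa<1/6$. For $n\ge n_0(C_0,\tau,\eta,\epsilon,\kappa)$ and $\sqrt{\log n}\le z\le n^\kappa$,
$$
P\Big(|s_0(x,w)|>z\max\{B(x,w),\epsilon N^{-1/2}\},\ \ s_0(w,w)\le1/\epsilon\Big)\le e^{-(1-\eta)z^2/2}.
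$$
\end{thm}

Part (ii) allows one critical value to serve for all these innovation laws. It does not come from a normal approximation, since $s_0$ need not be asymptotically normal and $B$ need not concentrate. The proof shows instead that shift invariance forces each innovation to have small leverage. The Brascamp--Lieb inequality then recovers the determinant that appeared in the Gaussian proof.

Some assumption beyond stationarity is unavoidable at levels much smaller than $1/n$.

\begin{prop}
Suppose a test based on $n$ observations of two series rejects with probability at most $a$ whenever the series are independent, centered and strictly stationary. Then its power against any jointly stationary pair is at most $16na$.
\end{prop}

\begin{proof}
Draw a path of length $2n$ from the alternative. Extend each of its two components by the rule $x_{i+2n}=-x_i$, and shift them by independent uniform elements of $\{0,\dots,4n-1\}$. Given the path, the shifted series satisfy the null hypothesis. With probability at least $1/(16n)$, the two shifts are equal and at most $n$. Conditionally on this event, the first $n$ observations have the law of the alternative.
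\end{proof}

\section{Rate of Convergence}

Write the model as $Y=\Lambda F'+U$, where $Y$ is $p\times n$. Let the columns of $\widehat F/\sqrt n$ be the $K$ leading eigenvectors of $Y'Y$. The vector $\widehat u_j$ is the residual from regressing the $j$th series on $\widehat F$. Throughout this section $n,p\to\infty$, $M=\lceil\tau n\rceil$, and $\alpha\in(0,1)$ and $c_0>1$ are fixed.

Let $r_{jl}$ be the supremum of the correlations between a linear combination of $\{u_{ji}\}_{i\in\mathbb Z}$ and a linear combination of $\{u_{li}\}_{i\in\mathbb Z}$. For i.i.d.\ data it equals $|\mathrm{corr}(u_{ji},u_{li})|$.

\begin{assum}\label{a1}
(i) $K$ is fixed and known, and $F$ is nonrandom. The eigenvalues of $F'F/n$ and $\Lambda'\Lambda/p$ lie in $[1/C,C]$, and $\max_j\|\lambda_j\|\le C$.\\
(ii) $1/C\le\sigma_{jj}\le C$ and $\sum_lr_{jl}\le C$ for all $j$.\\
(iii) One of the following holds. (G) The vector process $(u_{1i},\dots,u_{pi})$ is centered, stationary and Gaussian. (L) The $p$ series are linear processes in a common array of innovations, and $\log p=O(n^{\kappa_0})$ for some $\kappa_0<1/3$.
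\end{assum}

Random factors independent of $U$ are covered by conditioning. Let $\Gamma_j$ be the $n\times n$ covariance matrix of $u_j=(u_{j1},\dots,u_{jn})'$, and define
$$
\omega_n=\max_j\frac{\|\Gamma_j\|_F+L\|\Gamma_j\|}{n},\qquad \theta_n=\omega_n\sqrt L,\qquad
\rho_n=1+\max_{j,\mathcal I}\frac1nE\Big\|\sum_{i\in\mathcal I}f_iu_{ji}\Big\|^2 ,
$$
where $\mathcal I$ runs over intervals in $\{1,\dots,n\}$. The two norms in $\omega_n$ are the dependence measures of \cite{SN}. The quantity $\rho_n$ is of the kind that \cite{BN} assume bounded. None of these quantities is used by the estimator.

\begin{assum}\label{a2}
$n=o(p^2\log p)$, $\ \rho_n\log p=o(\sqrt n)$, and $\ \theta_n^2(\rho_n+n/p)\to0$.
\end{assum}

Two cases show what this allows. If the $u_j$ have uniformly bounded spectral densities, then $\rho_n=O(1)$ however persistent the factors are. The assumption then reduces to $n=o(p^2\log p)$ and $\log p=o(\sqrt n)$, and $\theta_n\asymp\sqrt{\log p/n}$. If instead the factors are i.i.d., centered and sub-Gaussian, the Hanson--Wright inequality gives $\rho_n=O_P(1+\theta_n)$. For $n=O(p)$, the only requirement is then $\theta_n\to0$. When $p\le n^C$, it holds whenever the autocovariances are uniformly $O(|h|^{2d-1})$ for some $d<1/2$.

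\subsection{Empirical process}

Let $s_{jl}=s_0(u_j,u_l)$, $B_{jl}=B(u_j,u_l)$ and $\gamma_{jl}(h)=Eu_{j,i+h}u_{li}$. Put
$$
v_{jl}^2=\frac1{N^2}\sum_{i,k\le N}\gamma_{jj}(i-k)\gamma_{ll}(i-k).
$$
This is the variance of $s_{jl}$ when the two series are independent \citep{Bartlett}. In case (G), let $\bar r_{jl}=r_{jl}$. In case (L), let $\bar r_{jl}=0$ if the series $j$ and $l$ are independent, and $\bar r_{jl}=1$ otherwise.

\begin{prop}\label{p1}
Fix $c_1>1$ and $\epsilon>0$. Under Assumptions \ref{a1} and \ref{a2}, with probability tending to one, for all $j,l$,
\begin{gather}
|s_{jl}|\le c_1z_\alpha\max\{B_{jl},\epsilon N^{-1/2}\}+C\bar r_{jl},\label{e1}\\
|s_{jl}-\sigma_{jl}|+z_\alpha B_{jl}\le C\min\{\theta_n,\ v_{jl}L^{3/2}\}.\label{e2}
\end{gather}
\end{prop}

The first bound says that the normalizer is large enough, and comes from Section 2. The second says that it is not too large.

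\subsection{Estimating residuals}

The residuals enter (\ref{mu}) at all $M$ shifts, so the shifted covariances must be controlled as well.

\begin{prop}\label{p2}
Under Assumptions \ref{a1} and \ref{a2},
$$
\max_{j,l}|\widehat s_{jl}-s_{jl}|=O_P(1/p)+o_P(n^{-1/2}),\qquad \max_{j,l}|\widehat B_{jl}-B_{jl}|=o_P(n^{-1/2}).
$$
\end{prop}

The term $1/p$ is the one found by \cite{Liao} for i.i.d.\ data. For $q\in[0,1)$, with the convention $0^0=0$, define
$$
m_p=\max_j\sum_{l=1}^p\bar r_{jl}^{\,q}.
$$

\begin{thm}\label{t3}
Use the threshold (\ref{mu}). Under Assumptions \ref{a1} and \ref{a2}, the following hold with probability tending to one.

(i) $\widehat\sigma_{jl}=0$ for every pair of independent series.

(ii) $|\widehat\sigma_{jl}-\sigma_{jl}|\le C\min\{\theta_n,\ v_{jl}L^{3/2}+\sqrt{L/n}\}$ for all $j,l$.

(iii) $\|\widehat\Sigma_u-\Sigma_u\|\le Cm_p\theta_n^{1-q}$.
\end{thm}

\begin{proof}
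Let $Q_{jl}$ be the maximum in (\ref{mu}). By the two propositions, $\max_j|\widehat s_{jj}-\sigma_{jj}|=o_P(1)$. Hence $\min_{j,l}Q_{jl}\ge\epsilon N^{-1/2}$ with probability tending to one, for some fixed $\epsilon>0$. Since $1/p=o(z_\alpha/\sqrt n)$, Proposition \ref{p2} gives, uniformly,
$$
\max\{B_{jl},\epsilon N^{-1/2}\}\le(1+o_P(1))Q_{jl},\qquad |\widehat s_{jl}-s_{jl}|=o_P(1)z_\alpha Q_{jl}.
$$
Apply (\ref{e1}) with $c_1\in(1,c_0)$. We obtain $|\widehat s_{jl}|\le\mu_{jl}+C\bar r_{jl}$, and so $|\widehat\sigma_{jl}|\le C\bar r_{jl}$ for $j\ne l$. This proves (i). Next, $|\widehat\sigma_{jl}-\sigma_{jl}|\le\mu_{jl}+|\widehat s_{jl}-\sigma_{jl}|$. Part (ii) follows from (\ref{e2}), Proposition \ref{p2} and $\theta_n\ge c\sqrt{L/n}$. Finally $|\sigma_{jl}|\le C\bar r_{jl}$, so every entry has error at most $C\min\{\bar r_{jl},\theta_n\}\le C\bar r_{jl}^{\,q}\theta_n^{1-q}$. Bounding the spectral norm by the largest absolute row sum gives (iii).
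\end{proof}

By (ii), a few persistent series do not damage the entries that belong to the other series. The theorem measures sparsity through the dependence between whole series. For Gaussian data with short memory, $m_p$ can be computed from $\Sigma_u$ alone, and the size of the threshold can be identified.

\begin{prop}\label{p3}
Suppose Assumptions \ref{a1} and \ref{a2} hold in case (G), and $\max_{j,l}|\gamma_{jl}(h)|\le g(h)$ for a fixed summable sequence $g$. Then, with probability tending to one, $|\widehat s_{jl}-\sigma_{jl}|\le\mu_{jl}$ for all $j,l$, and
$$
\|\widehat\Sigma_u-\Sigma_u\|\le C\Big(\max_j\sum_l|\sigma_{jl}|^q\Big)\Big(\frac{\log p}{n}\Big)^{(1-q)/2}.
$$
Moreover, $\mu_{jl}=(1+o_P(1))c_0z_\alpha\max\{v_{jl},(\sigma_{jj}\sigma_{ll}/N)^{1/2}\}$ uniformly over independent pairs.
\end{prop}

\section{Conclusion}

Normalizing a sample covariance by its own time shifts gives the tail exponent of i.i.d.\ data under arbitrary autocorrelation. The bound holds in finite samples for Gaussian series, and in the moderate deviation range for the linear processes of Theorem \ref{t2}. Under Assumptions \ref{a1} and \ref{a2}, it yields a plug-in threshold for factor models with serially correlated errors, including long memory.

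Two limits should be stated. Series that are uncorrelated but share a stochastic volatility are not covered, although \cite{Liao} allows them when the data are i.i.d. We also do not claim that the rate in Theorem \ref{t3} is minimax under long memory.

\appendix

\section{Proof of Theorem \ref{t2}}

Condition on $w$, and let $\|w\|$ refer to its first $N$ coordinates. Put
$$
X_h=\sqrt N\,s_h(x,w)=\sum_{k,m}a_{k,m-h}\varepsilon_{km},\qquad a_{km}=N^{-1/2}\sum_{i\le N}w_i\psi_{k,i-m}.
$$
Thus $X=(X_0,\dots,X_{M-1})'=A\varepsilon$, and $\Gamma=AA'$ is Toeplitz. We may assume $\Gamma\ne0$. Use the notation (\ref{TD}), and let $\bar X=\|X\|/\sqrt M$ and $\beta=(I-T^{-1})e_0$. Since $0\preceq I-T^{-1}\preceq I$, Lemma \ref{l1} gives
\begin{equation}\label{beta}
\|\beta\|^2\le\ell\le D/M.
\end{equation}

\begin{lem}\label{l2}
For each $\eta\in(0,1)$ there is $\delta=\delta(\eta,C_0)\in(0,1/6)$ with the following property. Let $t>0$, $\nu\in\mathbb R$ and $b=\nu A'T^{-1}e_0$. If $D\le\delta M$ and $\|b\|_\infty\le\delta$, then
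$$
\log E\exp\Big(\nu X_0-\frac t2\|X\|^2\Big)\le\frac D2\Big\{(1+\eta)\frac{\nu^2}{tM}-(1-\eta)\Big\}.
$$
\end{lem}

\begin{proof}
\emph{Step 1: leverages.} Let $q_{km}$ be the columns of $\sqrt tA$, and put $g_{km}=q_{km}'T^{-1}q_{km}$. Then $\sum g_{km}=\tr(I-T^{-1})\le D$. Let $(\xi_h)$ be standard white noise independent of $\varepsilon$. The number $g_{km}$ is the variance of the linear projection of $\varepsilon_{km}$ on $\{\sqrt tX_h+\xi_h:0\le h<M\}$.

Define $g_{km}^+$ and $T^+$ in the same way for $0\le h<2M$. For $0\le r<M$, the projection of $\varepsilon_{k,m+r}$ on the variables with $r\le h<r+M$ has variance $g_{km}$. Hence $g^+_{k,m+r}\ge g_{km}$. Summing over $r$ and using Fischer's determinant inequality, we get
$$
Mg_{km}\le\sum_{k',m'} g^+_{k'm'}\le\log\det T^+\le2D .
$$
Thus every $g_{km}$ is at most $2\delta$.

\emph{Step 2: tilting.} Direct calculation gives
\begin{equation}\label{tilt}
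\nu X_0-\frac t2\|X\|^2=b'\varepsilon+\frac t2\|Ab\|^2-\frac t2\|X-Ab\|^2,\qquad
\|b\|^2+t\|Ab\|^2=\frac{\nu^2\ell}{t}\le\frac{\nu^2D}{tM}.
\end{equation}
Index the innovations by a single letter $i$. Under the law tilted by $e^{b_i\varepsilon_i}$, with $|b_i|\le1$, the variable $\varepsilon_i$ has variance $1+O(|b_i|)$ and bounded third absolute moment. The squared $L^2$ norm of its density is at most $C_0Ee^{2b_i\varepsilon_i}\le C$. For small $\delta$ we also have $\log Ee^{b_i\varepsilon_i}\le(1+\eta)b_i^2/2$. By (\ref{tilt}), it suffices to prove that under the tilted product law, for every vector $v$,
\begin{equation}\label{sb}
\widetilde E\exp\Big(-\frac12\Big\|\sum_iq_i\varepsilon_i-v\Big\|^2\Big)\le e^{-(1-\eta)D/2}.
\end{equation}
By Fatou's lemma we may keep only finitely many nonzero $q_i$. The truncated matrices $I+\sum q_iq_i'$ converge to $T$, so their leverages $g_i$ are eventually at most $3\delta$. We keep the notation $T,D$ for the truncated quantities.

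\emph{Step 3: the Brascamp--Lieb inequality.} Its geometric form \citep{Ball} states that if unit vectors $n_i\in\mathbb R^M$ and weights $c_i>0$ satisfy $\sum c_in_in_i'=I$, then
$$
\int_{\mathbb R^M}\prod_iF_i(n_i'y)^{c_i}dy\le\prod_i\Big(\int_{\mathbb R}F_i\Big)^{c_i}
$$
for nonnegative integrable $F_i$. We apply it to characteristic functions, following \cite{RV15}. Let $\varphi_i$ be the tilted characteristic function of $\varepsilon_i$, and let $n_i=T^{-1/2}q_i/\sqrt{g_i}$. Writing the Gaussian function as a Fourier transform bounds the left side of (\ref{sb}) by
$$
\int e^{-\|y\|^2/2}\prod_i|\varphi_i(q_i'y)|\frac{dy}{(2\pi)^{M/2}}
=e^{-D/2}\int e^{-y'T^{-1}y/2}\prod_i|\varphi_i(\sqrt{g_i}\,n_i'y)|\frac{dy}{(2\pi)^{M/2}}.
$$
We have $\sum g_in_in_i'+T^{-1}=I$. Use the vectors $n_i$ with weights $g_i$, together with the eigenvectors of $T^{-1}$ weighted by their eigenvalues. For the eigenvectors, take $F$ to be the standard normal density. The weights sum to $M$, so the last display is at most
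$$
e^{-D/2}\prod_iI_i^{\,g_i},\qquad I_i=(2\pi g_i)^{-1/2}\int|\varphi_i(r)|^{1/g_i}dr .
$$

\emph{Step 4: the one-dimensional integrals.} Fix $\eta'\in(0,1)$. By Taylor's formula there is $r_0>0$ such that $|\varphi_i(r)|\le e^{-(1-\eta')r^2/2}$ for $|r|\le r_0$, provided $\delta$ is small.

For $|r|>r_0$, write $|\varphi_i(r)|=\widetilde E\cos(r\varepsilon_i-\vartheta)$ for a suitable $\vartheta$. Choose a constant $R_0$ with $\widetilde P(|\varepsilon_i|>R_0)\le1/4$. The points $y\in[-R_0,R_0]$ for which $ry-\vartheta$ is within $a$ of $2\pi\mathbb Z$ form a set of length $O(a(R_0+1/r_0))$. By the $L^2$ bound on the density, this set has probability at most $1/4$ for a small constant $a$. Hence $|\varphi_i(r)|\le1-c$, where $c=(1-\cos a)/2$ does not depend on $\delta$.

Plancherel's identity gives $\int|\varphi_i|^2\le C$. Therefore
$$
I_i\le(1-\eta')^{-1/2}+Cg_i^{-1/2}(1-c)^{1/g_i-2}\le e^{\eta/2}
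$$
if first $\eta'$ and then $\delta$ are chosen small. Since $\sum g_i\le D$, (\ref{sb}) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}(i)]
The event is $\{|X_0|>z\bar X\}$, which is empty if $z^2\ge M$. Otherwise take $\delta$ from Lemma \ref{l2} with $\eta=1/2$, and choose $t$ so that $D=\delta z^2$. Put $\sigma^2=D/(tM)$. The lemma with $\nu=0$ and Markov's inequality give $P(\bar X\le\sigma/2)\le e^{D/8-D/4}=e^{-D/8}$.

Write $X_0=\beta'X+e_0'T^{-1}X$. By (\ref{beta}), $|\beta'X|\le\sqrt D\bar X\le z\bar X/2$. The second term is a linear form in the innovations, with variance at most $\ell/t\le\sigma^2$. Its absolute value exceeds $z\sigma/4$ with probability at most $2e^{-cz^2}$. The two probability bounds prove the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}(ii)]
\emph{Step 1: the tilt is small.} Hats denote Fourier series, and the circle carries normalized Lebesgue measure. Put $R=z\log n$ and $\mathcal E=\{\sum_k|\widehat\psi_k|^2>R^2\}$, so that $|\mathcal E|\le C_0/R^2$. Let $\psi_k^\flat$ and $a_k^\flat$ be the sequences $\psi_k$ and $a_k$ with the frequencies in $\mathcal E$ removed. Parseval's identity gives
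\begin{equation}\label{flat}
\sum_k\|a^\flat_k\|^2\le R^2\|w\|^2/N.
\end{equation}

Regard $a^\flat_{km}=N^{-1/2}\sum_{i\le N}w_i\psi^\flat_{k,i-m}$ as a linear form in the innovations of $w$. Since $|\widehat\psi_k^\flat|\le R$, the $L^1$ bound for the Dirichlet kernel shows that any $N$ consecutive terms of its Fourier series have sum bounded by $CR\log n$. Integrating the square of this sum against the spectral measure of $w$ gives
$$
\var(a^\flat_{km})\le\bar v:=CR^2(\log n)^2/n .
$$
By (\ref{flat}), these variances sum to at most $C_0R^2\le Cn\bar v$. Use the sub-Gaussian tail bound, the inequality $e^{-yr}\le e^{-y}/r$ for $y,r\ge1$, and $z^2\ge\log n$. For a large constant $C_1$, they give
$$
P\big(\|a^\flat\|_\infty>C_1z\sqrt{\bar v}\big)\le2e^{-cC_1^2z^2}\sum_{k,m}\frac{\var(a^\flat_{km})}{\bar v}\le e^{-z^2}.
$$
From now on, fix $w$ outside this event, with $\|w\|^2\le N/\epsilon$.

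Suppose that $0<|\nu|\le z/\epsilon$, $t=\nu^2/M$ and $D\le4z^2$. By (\ref{tilt}), $\|b\|\le2z$. The $k$th component of $b$ is the sequence $b_k=\nu(a_k-\beta*a_k)$. By the Cauchy--Schwarz inequality, its part with frequencies in $\mathcal E$ has supremum norm at most $|\mathcal E|^{1/2}\|b_k\|$. The remaining part is $\nu(a_k^\flat-\beta*a_k^\flat)$. Using (\ref{beta}) and (\ref{flat}), we obtain
$$
\|b\|_\infty\le\frac{Cz}R+|\nu|\Big(\|a^\flat\|_\infty+\|\beta\|\sup_k\|a_k^\flat\|\Big)
\le C\Big(\frac1{\log n}+\frac{z^3(\log n)^2}{\sqrt n}\Big)\to0 .
$$
Also $4z^2=o(M)$. So for large $n$, Lemma \ref{l2} applies to all such $\nu$, and its right side equals $\eta D\le4\eta z^2$.

\emph{Step 2: peeling.} For $r\ge\epsilon$, consider the event
$$
\{X_0>zr,\ \bar X\le(1+\eta)r\}.
$$
Take $\nu=z/r$ and $t=\nu^2/M$. If $D(t)\le4z^2$, Markov's inequality and Step 1 bound its probability by
$$
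\exp\{-z^2+(1+\eta)^2z^2/2+4\eta z^2\}\le e^{-z^2/2+6\eta z^2}.
$$
If $D(t)>4z^2$, choose $t'<t$ with $D(t')=4z^2$. Lemma \ref{l2} at $(t',\nu=0)$ bounds the probability by $\exp\{(1+\eta)^2z^2/2-2(1-\eta)z^2\}$, which is smaller. The same bounds hold for $-X_0$.

The values $r=\epsilon(1+\eta)^i$ cover the range $\max\{\bar X,\epsilon\}\le n$ with $O(\log n)$ such events. Beyond that range, the event of the theorem implies $|X_0|>zn$. This has probability at most $2e^{-cnz^2}$, because $\var(X_0\mid w)\le C_0\|w\|^2\le Cn$. The total probability is therefore at most
$$
C(\log n)e^{-z^2/2+6\eta z^2}+2e^{-cnz^2}+e^{-z^2}.
$$
Since $z^2\ge\log n$, replacing $\eta$ by $\eta/24$ completes the proof.
\end{proof}

\section{Proofs for Section 3}

Let $J_h$ be the $n\times n$ matrix for which $w'J_hx=Ns_h(x,w)$, and let $\mathcal J=\{I\}\cup\{J_h,J_h':0\le h<M\}$. These matrices have norm one. For large $n$ we have $|\mathcal J|\le n\le p^3$ and $N\ge2M$.

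We use two standard inequalities, for a vector $\varepsilon$ of independent, standardized, uniformly sub-Gaussian variables. Each holds with probability at least $1-2e^{-y}$. The Hanson--Wright inequality \citep{RV13} states that
$$
|\varepsilon'Q\varepsilon-\tr\,Q|\le C(\sqrt y\|Q\|_F+y\|Q\|).
$$
Talagrand's comparison theorem \citep[Theorems 8.5.5 and 8.6.1]{Ver} states that, for a seminorm with $\|\cdot\|_*\le a\|\cdot\|$ and a standard Gaussian vector $g$,
$$
\|A\varepsilon\|_*\le C(E\|Ag\|_*+a\sqrt y\|A\|).
$$
Both extend to our infinite sums by taking limits.

For $x\in\mathbb R^n$, let $\|x\|_*$ be the $L^4$ norm of its Fourier series on the normalized circle. Let $w^\circ$ be $w$ with the coordinates after $N$ set to zero. The Parseval and Cauchy--Schwarz inequalities give
\begin{equation}\label{star}
\|x\|_*\le n^{1/4}\|x\|,\qquad B(x,w)\le\frac{\|x\|_*\|w^\circ\|_*}{N\sqrt M}.
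\end{equation}

\begin{lem}\label{l3}
Let $x=A_x\varepsilon$ and $w=A_w\varepsilon$ have Toeplitz covariance matrices $\Gamma_x$ and $\Gamma_w$. Put $\omega_x=(\|\Gamma_x\|_F+L\|\Gamma_x\|)/n$, and define $\omega_w$ likewise. With probability $1-O(p^{-6})$,
\begin{gather*}
\max_{J\in\mathcal J}|w'Jx-Ew'Jx|\le Cn\sqrt{L\omega_x\omega_w},\\
\|x\|_*^2\le Cn^{3/2}\omega_x,\qquad \|w^\circ\|_*^2\le Cn^{3/2}\omega_w,\qquad B(x,w)\le C\sqrt{\omega_x\omega_w}.
\end{gather*}
\end{lem}

\begin{proof}
For $Q=A_w'JA_x$ we have $\|Q\|_F^2=\tr(J\Gamma_xJ'\Gamma_w)\le\|\Gamma_x\|_F\|\Gamma_w\|_F$ and $\|Q\|^2\le\|\Gamma_x\|\|\Gamma_w\|$. The first bound follows from the Hanson--Wright inequality with $y=9L$. If $x$ is Gaussian with autocovariances $\gamma(h)$, then
$$
E\|x\|_*^4\le3\int(E|\widehat x|^2)^2=3\sum_{|h|<n}(n-|h|)^2\gamma(h)^2\le3n\|\Gamma_x\|_F^2 ,
$$
where $\widehat x$ is the Fourier series. The same calculation applies to $w^\circ$. The comparison theorem and (\ref{star}) give the other bounds.
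\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
The bound $C\theta_n$ in (\ref{e2}) follows from Lemma \ref{l3}. For $x=u_j$, $w=u_l$ and $J=J_h$, we have $\|Q\|_F=Nv_{jl}$. Thus $|s_h(u_j,u_l)-\gamma_{jl}(h)|\le CLv_{jl}$ for all $j,l,h$, with probability tending to one. To complete (\ref{e2}), it is enough to show that
\begin{equation}\label{cross}
\sum_{|h|<N}(N-|h|)\gamma_{jl}(h)^2\le N^2v_{jl}^2,
\end{equation}
since then $M^{-1}\sum_{h=0}^{M-1}\gamma_{jl}(h)^2\le Cv_{jl}^2$. Let $\phi_{jl}$ be the cross-spectral densities with respect to a dominating measure. The two sides of (\ref{cross}) are the integrals of $\phi_{jl}(a)\overline{\phi_{jl}(a')}$ and of $\phi_{jj}(a)\phi_{ll}(a')$ against the symmetric kernel $|\sum_{k\le N}e^{\mathrm ik(a-a')}|^2$. Since $|\phi_{jl}|^2\le\phi_{jj}\phi_{ll}$,
$$
2|\phi_{jl}(a)\phi_{jl}(a')|\le\phi_{jj}(a)\phi_{ll}(a')+\phi_{ll}(a)\phi_{jj}(a'),
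$$
which proves (\ref{cross}).

Consider (\ref{e1}) in case (L). By (\ref{e2}), $\max_{j,l}|s_{jl}|\le C$, which settles the dependent pairs. Decrease $\epsilon$ so that $1/\epsilon>C$. For the independent pairs, apply Theorem \ref{t2}(ii) with $z=c_1z_\alpha$, $\kappa\in(\kappa_0/2,1/6)$ and $(1-\eta)c_1^2>1$. This $z$ is in the permitted range because $z_\alpha^2\sim4L$ and $\log n\le3L$. The union bound $p^2e^{-(1-\eta)z^2/2}$ tends to zero.

In case (G), write $u_j=x+\zeta$, where $\zeta_i$ is the conditional expectation of $u_{ji}$ given the whole series $\{u_{lk}\}_{k\in\mathbb Z}$. Both parts are stationary and Gaussian, and $x$ is independent of $u_l$. By Theorem \ref{t1} and the union bound, $|s_0(x,u_l)|\le c_1z_\alpha B(x,u_l)$ for all pairs, with probability tending to one. The definition of $r_{jl}$ gives $\Gamma_\zeta\preceq r_{jl}^2\Gamma_j$, so $\omega_\zeta\le r_{jl}^2\omega_n$. By Lemma \ref{l3},
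$$
|s_0(\zeta,u_l)|+c_1z_\alpha B(\zeta,u_l)\le|\sigma_{jl}|+Cr_{jl}\theta_n\le Cr_{jl}.
$$
As $B(x,u_l)\le B_{jl}+B(\zeta,u_l)$, (\ref{e1}) follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
In this proof, $\lesssim$ denotes a bound up to an $O_P(1)$ factor that is uniform in all indices. For matrices with $n$ rows, define the symmetric bracket $\{P,Q\}=\max_{J\in\mathcal J}\|P'JQ\|/n$. Put
$$
V=\frac1p\sum_ku_k\lambda_k',\qquad Z=\frac1p\sum_ku_k\frac{u_k'\widehat F}{n},\qquad \chi=\Big(\frac{\rho_nL}{n}\Big)^{1/2}.
$$
Assumption \ref{a2} implies that $\chi^2$ and $\theta_n/\sqrt p$ are $o(n^{-1/2})$, that $1/p=o(\chi)$, and that $\rho_n=o(p)$.

\emph{Step 1: basic bounds.} Since $\sum_lr_{kl}\le C$, each column $v$ of $V$ satisfies $\Gamma_v\preceq Cp^{-2}\sum_k\Gamma_k$. Thus $\omega_v\le C\omega_n/p$. Its covariance with $u_j$ at any lag is $O(1/p)$. Lemma \ref{l3} and the sub-Gaussian tail bound for linear forms give
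\begin{equation}\label{br}
\begin{gathered}
\{u_j,u_k\}\lesssim r_{jk}+\theta_n,\qquad \{u_j,V\}\lesssim\frac1p+\frac{\theta_n}{\sqrt p},\\
\{V,V\}\lesssim\frac1p,\qquad \{F,u_j\}+\{F,V\}\lesssim\chi .
\end{gathered}
\end{equation}
Taking row sums of $UU'$ yields $\|U\|^2/(np)\lesssim1/p+\theta_n\to0$. Consequently $\|V\|+\|Z\|=o_P(\sqrt n)$.

\emph{Step 2: the estimated factors.} Let $\widehat D$ be the diagonal matrix of the $K$ leading eigenvalues of $Y'Y/(np)$. Weyl's inequality gives $\|\widehat D^{-1}\|\lesssim1$. The eigenvector equation reads
$$
\widehat F=FH+\Big(V\frac{F'\widehat F}{n}+Z\Big)\widehat D^{-1},\qquad H=\frac{\Lambda'Y\widehat F}{np}\widehat D^{-1}.
$$
Since $\widehat F'\widehat F=nI$ and $\|\widehat F-FH\|=o_P(\sqrt n)$, both $H$ and $H^{-1}$ are $O_P(1)$. Hence
$$
G:=\widehat FH^{-1}=F+\Delta,\qquad\Delta=VA_1+ZA_2,\qquad\|A_1\|+\|A_2\|\lesssim1 .
$$

Let $\xi^2=p^{-1}\sum_k\|u_k'\widehat F/n\|^2$. By the Cauchy--Schwarz inequality,
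\begin{equation}\label{Z}
\{P,Z\}\le\xi\Big(\frac1p\sum_k\{P,u_k\}^2\Big)^{1/2}
\end{equation}
for every $P$. In particular, $\{u_j,Z\}\lesssim\xi(p^{-1/2}+\theta_n)$. Markov's inequality gives $p^{-1}\sum_k\|u_k'F/n\|^2\lesssim\rho_n/n$. Substituting $\widehat F=(F+\Delta)H$ in the definition of $\xi$, we find $\xi\lesssim\sqrt{\rho_n/n}+1/p+o(1)\xi$. Therefore $\xi\lesssim\sqrt{\rho_n/n}+1/p\lesssim\chi$, and
$$
\sqrt n\,\{u_j,Z\}\lesssim\Big(\sqrt{\rho_n}+\frac{\sqrt n}p\Big)\Big(\frac1{\sqrt p}+\theta_n\Big)\to0 .
$$
By (\ref{br}) and (\ref{Z}), the brackets $\{F,Z\}$, $\{V,Z\}$ and $\{Z,Z\}$ are also $o_P(n^{-1/2})$.

\emph{Step 3: the residuals.} The $j$th observed series equals $G\lambda_j+u_j-\Delta\lambda_j$. Hence
$$
\widehat u_j=u_j-\Delta\lambda_j-Ga_j,\qquad a_j=(G'G)^{-1}G'(u_j-\Delta\lambda_j).
$$
The bounds above give $\|a_j\|\lesssim\chi$. Thus $\widehat u_j=u_j-Vb_j-Fa_j-Zd_j$, with $\|b_j\|+\|d_j\|\lesssim1$. Expand $s_h(\widehat u_j,\widehat u_l)$ by bilinearity. Every term that contains $Z$ is $o_P(n^{-1/2})$, and every other term that contains $F$ is $O_P(\chi^2)$. So, uniformly in $j,l,h$,
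$$
s_h(\widehat u_j,\widehat u_l)=s_h(u_j-Vb_j,\ u_l-Vb_l)+o_P(n^{-1/2}).
$$
At $h=0$, (\ref{br}) gives the first claim. For columns $v,\tilde v$ of $V$, Lemma \ref{l3} gives
$$
B(u_j,v)+B(v,u_l)+B(v,\tilde v)\lesssim\omega_n/\sqrt p=o(n^{-1/2}).
$$
The triangle inequality for the root mean square over $h$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p3}]
Here $L=o(\sqrt n)$ and $\omega_n\asymp n^{-1/2}$. Isserlis' formula gives
\begin{equation}\label{iss}
Es_h(u_j,u_l)^2=\gamma_{jl}(h)^2+v_{jl}^2+\frac1{N^2}\sum_{|k|<N}(N-|k|)\gamma_{jl}(h+k)\gamma_{jl}(h-k).
\end{equation}
By summability, the average of the last term over $0\le h<M$ is $O(n^{-2})$, and $NEB_{jl}^2=O(1)$.

By Lemma \ref{l3}, $(u_j,u_l)$ lies in the set $\{(x,w):\|x\|_*+\|w^\circ\|_*\le C\sqrt n\}$ with probability $1-O(p^{-6})$. On this set, (\ref{star}) shows that $\sqrt NB(x,w)$ is $Cn^{-1/4}$-Lipschitz. Extend it to the whole space with the same constant. The covariance matrix of $(u_j,u_l)$ has bounded norm. Gaussian concentration therefore places $\sqrt NB_{jl}$ within $Cn^{-1/4}\sqrt L=o(1)$ of a constant, with probability $1-O(p^{-6})$. The variable $NB_{jl}^2$ is a nonnegative Gaussian polynomial of degree four with bounded mean, so its second moment is bounded. The square of the constant is thus $NEB_{jl}^2+o(1)$. We conclude that, uniformly,
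$$
B_{jl}^2=v_{jl}^2+\frac1M\sum_{h\ge0}\gamma_{jl}(h)^2+o_P(1/n).
$$
Together with Proposition \ref{p2}, this proves the last assertion.

Since $\gamma_{lj}(h)=\gamma_{jl}(-h)$ and $N\ge2M$, (\ref{iss}) at $h=0$ yields
$$
\var(s_{jl})\le v_{jl}^2+\frac1N\sum_{h\in\mathbb Z}\gamma_{jl}(h)^2\le\max\{B_{jl}^2,B_{lj}^2\}+o_P(1/n).
$$
The variable $s_{jl}$ is a quadratic form in standard normal variables whose matrix has norm $O(1/n)$. By \citet[Example 2.12]{BLM}, $|s_{jl}-\sigma_{jl}|\le\{2y\,\var(s_{jl})\}^{1/2}+Cy/n$ with probability at least $1-2e^{-y}$. Take $y=c_1^2z_\alpha^2/2$ with $c_1\in(1,c_0)$. The union bound, Proposition \ref{p2} and the third term in (\ref{mu}) give $|\widehat s_{jl}-\sigma_{jl}|\le\mu_{jl}\le C\sqrt{L/n}$ for all $j,l$, with probability tending to one. On this event, $|\widehat\sigma_{jl}-\sigma_{jl}|\le\min\{|\sigma_{jl}|,2\mu_{jl}\}$ for $j\ne l$. Summing over a row gives the rate.
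\end{proof}

\end{document}
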